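# APPROXIMATING LOW-ORDER MARGINALS BY BAYESIAN NETWORKS TAKES Θ(LOG LOG N) PARENTS

Claude

*Autonomous unpublished manuscript*

A small Bayesian network implies many probabilistic independencies, and the distribution it is meant to model need not satisfy them. In this paper I determine how large a network must be if, with no assumption about that distribution, it is to give nearly the right probability to every event involving only a few variables. Take $N$ binary variables, events on a fixed number $k\ge2$ of them, and a fixed, sufficiently small additive error. Then $O(N)$ specified probabilities always suffice, and the number of parents that a node needs is, in the worst case, of order $\log\log N$.

The question arises from [Williamson 2001]. Williamson argues that the independence assumption fails widely, and he tests networks by asking whether their diagnostic probabilities fall within $0.05$ of the objective ones. His remedy is to add arrows subject to a complexity constraint, such as a constant bound on the number of parents or a bound on the number of specified probabilities. He proves that an added arrow never increases cross entropy. This leaves open whether any network within the constraint gives accurate diagnoses. For diagnoses from boundedly many symptoms whose joint probability is bounded below, I show that the two constraints come apart. A linear bound on the specification can always be met. A constant bound on parents cannot.

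After fixing terms and discussing earlier work in §1, I construct the small networks in §2. I also show there that any causal network can be made accurate in this sense by adding $O(\log\log N)$ arrows into each node, at a vanishing cost per variable in cross entropy. These constructions are elementary. The main work is the matching lower bound, stated in §3 and proved in §§3–5. It covers every graph and every probability specification, and it survives the addition of a limited number of hidden nodes.

## 1 BAYESIAN NETWORKS AND DIAGNOSIS

All variables are binary. A *literal* assigns a value to one variable, and a *state* assigns values to several. A Bayesian network is a directed acyclic graph together with a table for each node, giving the node's distribution conditional on each state of its parents. The product of the tables is the network's distribution. The *size* of a network is the number of specified probabilities, $\sum_i2^{K_i}$, where $K_i$ is the number of parents of node $i$. Logarithms written $\log$ are to base two.

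Let $p^*$ be an arbitrary target distribution on $C_1,\dots,C_N$. For another distribution $q$, put
$$\Delta_k(p^*,q)=\max_F|p^*(F)-q(F)|,$$
where $F$ ranges over events that depend on at most $k$ variables. This is the largest total variation distance between corresponding marginals on $k$ variables. In particular, if a function of $k$ variables takes values in an interval of length $w$, its two expectations differ by at most $w\Delta_k$.

This distance controls diagnosis. Let $s$ be a state of fewer than $k$ symptoms with $p^*(s)>\Delta_k$, and let $c$ be a literal. The function $1_{c\wedge s}-q(c|s)1_s$ has $q$-expectation zero and takes values in an interval of length one. Hence
$$|q(c|s)-p^*(c|s)|\le \Delta_k(p^*,q)/p^*(s).\tag{1}$$
Some limit on the number of symptoms is unavoidable. If $p^*$ is uniform on the states of even parity, the last node of a network can be diagnosed accurately from all the others only if they are all its parents.

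Most guarantees for sparse networks either compare them with the best network in a class or assume that the target belongs to the class.¹ Accuracy on queries and on low-order marginals has also been studied.² It is known that a bounded number of parents suffices for any target if a small fraction of the marginals may be wrong.³ Here every marginal must be accurate, and I know of no earlier determination of the number of parents this requires.

> ¹ See [Chow & Liu 1968] for the first kind and [Bhattacharyya et al. 2024] for the second. [Wocjan et al. 2002] recover a network with $K$ parents per node from its marginals on $2K+1$ variables. In my lower bound, neither the order of the marginals nor the error depends on $K$.
>
> ² [Greiner et al. 1997] choose tables for their performance on queries. [Bresler & Karzand 2020] and [Boix-Adserà et al. 2021] use the distance $\Delta_k$ for tree-structured Ising models. [Zhang et al. 2017] use sparse networks to release low-order marginals privately.
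>
> ³ Condition on a few suitably chosen variables and treat the rest as independent: [Montanari 2008], [Raghavendra & Tan 2012].

## 2 SMALL NETWORKS

### 2.1 Marked Cases

It is well known that a sample of $O(\log N)$ cases approximates all marginals of a fixed order.⁴ A hidden node could choose one of these cases and pass it to the other nodes. The idea here is to do without the hidden node, by recording the choice in slight alterations to the first few variables.

Fix $k\ge1$, $0<\varepsilon<1$ and an ordering of the variables, and let $N$ be large. Put
$$\ell=\lceil 8k/\varepsilon\rceil,\qquad M=\big\lceil 32\varepsilon^{-2}\ln\big(20\cdot2^{2^k}N^k\big)\big\rceil .$$
Take an integer $g$ with $\ell^g\ge10M^2$ and $m=\ell g\le N$. Unless I say otherwise, $g$ is as small as possible, so that $m=O(\log\log N)$.

Call the values of the first $m$ variables the *prefix* of a case. Split these variables into $g$ blocks of length $\ell$. To *mark* a case, reverse the value of one variable in each block, chosen uniformly and independently. Draw $M$ independent cases from $p^*$ and mark each. Let $q_0$ be the empirical distribution of the marked cases, and let $\Pi$ be the set of their prefixes.

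**MARKED CASES**

*With probability at least $3/4$, all of the following hold:*

*(i) $\Delta_k(p^*,q_0)\le\varepsilon/4$;*

*(ii) the $M$ prefixes are distinct;*

*(iii) $p^*(\Pi)\le10M/\ell^g$.*

**Proof.** Marking alters one of $k$ given variables with probability at most $k/\ell\le\varepsilon/8$. By Hoeffding's inequality, the frequency of an event among the marked cases differs from its expectation by more than $\varepsilon/8$ with probability at most $2\exp(-M\varepsilon^2/32)$. There are at most $2^{2^k}N^k$ relevant events, so (i) fails with probability at most $1/10$.

The $\ell^g$ markings of a case have different prefixes. A marked case therefore has any given prefix with probability at most $\ell^{-g}$. So (ii) fails with probability at most $M^2/(2\ell^g)\le1/20$. Also $p^*(\Pi)$ has expectation at most $M/\ell^g$, so (iii) fails with probability at most $1/10$. ∎

### 2.2 Space Complexity

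**UNIVERSAL APPROXIMATION**

*Fix $k\ge1$ and $0<\varepsilon<1$. There is a constant $\Gamma$ such that the following holds for all large $N$. For every $p^*$ and every ordering of $C_1,\dots,C_N$, some network on just these variables, with arrows following the ordering, has a distribution $q$ with $\Delta_k(p^*,q)\le\varepsilon$, and:*

*(i) no node has more than $\Gamma\log\log N$ parents;*

*(ii) for each $K\ge1$, at most $N^{\Gamma/K}$ nodes have more than $K$ parents;*

*(iii) the size is at most $\Gamma N$.*

**Proof.** Take marked cases with the properties above, and let $q=q_0$. If a variable is a function of its predecessors on these $M$ cases, give it as parents a smallest set of predecessors that determines it. Otherwise give it all its predecessors. Use the conditional probabilities of $q_0$ as tables, filling rows of probability zero arbitrarily. By the chain rule this network determines $q_0$.

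The prefix identifies the case, and so determines every later variable. Hence no node has more than $m$ parents, which gives (i).

For (ii), suppose that $n$ nodes have more than $K$ parents, where $K<m$, and put $j=\lceil K/2\rceil$. Associate with each of these nodes its column of values in $\mathbb F_2^M$. Distinct sets of $j$ such nodes have distinct column sums. Otherwise the last node in their symmetric difference would be the sum of at most $2j-1\le K$ predecessors. As in the Hamming bound for codes, it follows that $\binom nj\le2^M$. Thus
$$n\le j\,2^{M/j}\le K\,2^{2M/K}.$$
Now $M=O(\log N)$, and $K\le N^{1/K}$ for $K<m$ and large $N$. This gives (ii).

By (ii), all but $\sqrt N$ nodes have at most a constant number of parents. Each of the others has at most $2^m=(\log N)^{O(1)}$ rows in its table. This gives (iii), after enlarging $\Gamma$. ∎

The construction uses only $O(\log N)$ cases from $p^*$. Once the marked cases are stored, the probability of a state of $j$ variables can be calculated in $O(j\log N)$ steps.

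### 2.3 Repairing a Causal Network

The distribution $q_0$ has small support, so the cross entropy $d(p^*,q_0)=\sum_xp^*(x)\ln(p^*(x)/q_0(x))$ is usually infinite. An agent who already has a network can, however, obtain accurate marginals while giving up little of its fit.

**REPAIR**

*Fix $k\ge1$ and $0<\varepsilon<1$. Let $p^*$ be arbitrary, and let $p$ be the distribution of any network on the same variables. By adding $O(\log\log N)$ arrows into each node and changing the tables, one can obtain a distribution $q$ with*
$$\Delta_k(p^*,q)\le\varepsilon,\qquad d(p^*,q)\le d(p^*,p)+O(N/\log N).$$
*With $O(\log N)$ added arrows into each node, the last term can be replaced by $O(1)$. The constants depend only on $k$ and $\varepsilon$.*

**Proof.** Order the variables so that parents precede children, and take marked cases with the three properties of §2.1. Add arrows from each of the first $m$ nodes to every later node.

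Give the prefix the distribution it has under $(1-\varepsilon/4)q_0+(\varepsilon/4)p$. If the prefix is outside $\Pi$, each later node uses its old table. If the prefix belongs to a marked case, each later node uses its old table with probability $\varepsilon/(4k)$, and otherwise copies that case.

Then $\Delta_k(q_0,q)\le\varepsilon/4+\varepsilon/4$, so $\Delta_k(p^*,q)\le\varepsilon$. If the prefix of $x$ is outside $\Pi$, then $q(x)\ge(\varepsilon/4)p(x)$. If it is in $\Pi$, the same bound holds with a further factor $(\varepsilon/(4k))^N$. Therefore
$$d(p^*,q)\le d(p^*,p)+\ln\frac4\varepsilon+\frac{10M}{\ell^g}\,N\ln\frac{4k}\varepsilon .$$
The first claim follows because $10M/\ell^g\le1/M$. For the second, take the least $g$ with $\ell^g\ge10MN$. ∎

> ⁴ See [Althöfer 1994] for the general principle, and [Liberty et al. 2016] for sampling as a way of storing marginals.

## 3 THE LIMITS OF SPARSE NETWORKS

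Only a few nodes in the network of §2.2 have many parents, so one might expect a cleverer construction to remove them. Counting all targets against all networks does not exclude this. The marginals can be stored, to the required accuracy, in $O(N\log N)$ bits, and a network with $K$ parents per node already has about $KN\log N$ bits of freedom in its graph. Nevertheless these nodes cannot be removed.

I consider three standards of accuracy for a distribution $q$.

1. *Diagnosis from three symptoms.* For every literal $c$ and every state $s$ of at most three variables with $p^*(s)\ge1/8$, we have $q(s)>0$ and $|q(c|s)-p^*(c|s)|\le0.05$.
2. *Accurate pairs.* $\Delta_2(p^*,q)\le10^{-4}$.
3. *Slight overlap.* $\Delta_k(p^*,q)\le\varepsilon$, where $\varepsilon<1$ is any fixed positive number and $k$ is a sufficiently large constant depending only on $\varepsilon$.

**NECESSITY OF PARENTS**

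*For each standard there is a constant $\gamma>0$ such that, for every large $N$, some $p^*$ on $N$ binary variables has the following property. Let $K$ be an integer with $2\le2^K\le\gamma\log N$. Suppose that a network on these variables, possibly with additional binary hidden variables, meets the standard. Then more than $N^{\gamma/K}$ of its nodes are hidden or have more than $K$ parents.*

*In particular, if there are no hidden nodes, some node has at least $\log\log N-O(1)$ parents.*

Together with §2.2 and (1), this shows that the worst-case number of parents is $\Theta(\log\log N)$ under each standard. The same holds for the requirement $\Delta_k\le\varepsilon$ with any fixed $k\ge2$ and $0<\varepsilon\le10^{-4}$. In the stated range of $K$, the exponent in part (ii) of Universal Approximation also has the right order.

The strategy is to let the variables be a random selection of parities of hidden coins. An accurate network must then behave as though it had tossed such coins, and from a few runs of it we can tell which parities its earliest nodes represent. If those nodes have few parents, this describes part of a random selection too briefly.

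### 3.1 Hidden Coins

A *point* is a nonzero vector in $\mathbb F_2^D$, and a *line* is a set of three points with sum zero. Form a set $A$ by including each point independently with probability $2^{-D/10}$. Put
$$\alpha=|A|/2^D,\qquad\beta=2^{-D/3},\qquad B=10^4,\qquad A_z=\{a\in A:a+z\in A\}.$$
All $o(1)$ terms tend to zero as $D\to\infty$, uniformly in the points, states and networks concerned.

**RANDOM POINTS**

*With probability $1-o(1)$:*

*(A1) $\alpha=(1+o(1))2^{-D/10}$, and $\big|\sum_{a\in A}(-1)^{a\cdot u}\big|\le\beta|A|$ for every $u\ne0$;*

*(A2) $|A_z|=(1+o(1))\alpha|A|$ for every $z\ne0$;*

*(A3) every $P\subseteq A$ with $|P|\le2^{D/50}$ contains at most $B|P|$ lines.*

**Proof.** For $u\ne0$, the numbers of points of $A$ with $a\cdot u=0$ and with $a\cdot u=1$ are binomial. Their means have order $2^{0.9D}$ and differ by less than one. By Chernoff's bound, each is within a factor $1\pm2^{-0.4D}$ of its mean, except with probability $\exp(-\Omega(2^{0.1D}))$. A union bound gives (A1). Likewise $|A_z|/2$ is binomial with mean $(2^{D-1}-1)2^{-D/5}$, which gives (A2).

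For (A3), take a minimal counterexample $P$, of size $r$. Each of its points lies on more than $B$ lines within $P$, and these lines are otherwise disjoint. Select each point of $P$ independently with probability $1/50$, and then add every point that is not a sum of two selected points. A given point is added with probability at most $(1-1/2500)^B<1/50$.

Hence $P$ has a subset of size $\lfloor r/25\rfloor$ such that every other point of $P$ is a sum of two of its members. For $r\le2^{D/50}$, the number of $r$-element sets with this property is at most
$$2^{Dr/25}r^{2r}\le2^{0.08Dr}.$$
Each lies in $A$ with probability $2^{-0.1Dr}$, and $\sum_{r\ge1}2^{-0.02Dr}=o(1)$. ∎

Suppose that $A$ has these properties. For $f:A\to[-1,1]$, put
$$\hat f(u)=\frac1{|A|}\sum_{a\in A}f(a)(-1)^{a\cdot u}.$$
Orthogonality of characters gives $\sum_u\hat f(u)^2\le1/\alpha$. It also gives, with the $a_i$ ranging over $A$,
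$$\sum_{a_1+a_2+a_3=z}f_1(a_1)f_2(a_2)f_3(a_3)=\alpha|A|^2\sum_u\hat f_1(u)\hat f_2(u)\hat f_3(u)(-1)^{z\cdot u}.\tag2$$
Take $f_3=1$, and apply (A1) and Cauchy–Schwarz to the terms with $u\ne0$:
$$\sum_{a_1+a_2+a_3=z}f_1(a_1)f_2(a_2)=\alpha|A|^2\Big(\hat f_1(0)\hat f_2(0)+O(\beta/\alpha)\Big).\tag3$$

By a *random $z$-triple* I mean a uniformly chosen triple in $A^3$ with sum $z$. By (3) there are $(1+o(1))\alpha|A|^2$ such triples, and each coordinate of a random one is uniform on $A$ up to $o(1)$ in total variation. The $0$-triples are the ordered lines in $A$.

Now I define the target. For standards 1 and 3, a *label* is a point of $\mathbb F_2^D$. For standard 2, it is a point or a line. For a label $W$ and a vector $u$, let $W(u)=0$ if $a\cdot u=0$ for every point $a$ of $W$, and let $W(u)=1$ otherwise. Thus $a(u)=a\cdot u$ for a point $a$.

For each label lying in $A$, take between one and four variables bearing that label. To sample from $p^*$, choose $u$ uniformly and give each variable labelled $W$ the value $W(u)$.

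The copies serve only to reach every large $N$. The number of labels lying in $A$ is asymptotic to $\nu_D$, which is $2^{0.9D}$ for points alone and $2^{1.7D}/6$ for points and lines. Choose the largest $D$ with $1.1\nu_D\le N$. Then $N<3.7\nu_D$, so the copies can be arranged to total exactly $N$. Note that $D=\Theta(\log N)$.

### 3.2 Rigidity

For each $a\in A$, designate one variable $C_a$ with label $a$, and write $x_a$ for its value in a complete state $x$. Say that $x$ *violates* a line in $A$ if the three corresponding values have odd sum. A state that violates few lines is close to one produced by the coins.⁵

**RIGIDITY**

*For every state $x$ there is a vector $h(x)$ such that the fraction of $a\in A$ with $x_a\ne a\cdot h(x)$ is at most the fraction of lines in $A$ that $x$ violates, plus $o(1)$.*

**Proof.** Let $f(a)=(-1)^{x_a}$, and let $\theta$ be the fraction of violated lines. By (2) and the count of $0$-triples,
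$$1-2\theta=\sum_u\hat f(u)^3+o(1).$$
Put $\tau=2^{-D/8}$ and $S=\{u:|\hat f(u)|\ge\tau\}$. The terms outside $S$ contribute at most $\tau/\alpha=o(1)$ in absolute value.

Let $\sigma=\sum_{u\in S}\hat f(u)^2$ and $f_S(a)=\sum_{u\in S}\hat f(u)(-1)^{a\cdot u}$. The average of $ff_S$ over $A$ is $\sigma$. By Cauchy–Schwarz and (A1),
$$\sigma^2\le\frac1{|A|}\sum_{a\in A}f_S(a)^2\le\sigma+\beta\Big(\sum_{u\in S}|\hat f(u)|\Big)^2\le\sigma+\frac\beta{\tau^2}\sigma^2.$$
Since $\beta/\tau^2=2^{-D/12}$, we get $\sigma\le1+o(1)$.

Let $h(x)$ maximise $\hat f$. The maximum is nonnegative, because $0\notin A$ implies $\sum_u\hat f(u)=0$. Therefore $1-2\theta\le\hat f(h(x))+o(1)$. The fraction of disagreements is $(1-\hat f(h(x)))/2$, and the claim follows. ∎

> ⁵ This is the linearity test of [Blum et al. 1993], in the Fourier form of [Bellare et al. 1996]. That sparse random linear codes can be tested and corrected locally is due to [Kaufman & Sudan 2007]; see also [Kopparty & Saraf 2010]. I give a direct proof of the version needed here. The bound on large Fourier coefficients is a standard restriction argument, of the kind used in [Green 2005].

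## 4 LEGIBLE NODES

Consider a network with distribution $q$, in which each node $v$ that is not hidden bears a label $W_v$. Given $K$, call a node *exceptional* if it is hidden or has more than $K$ parents, and *ordinary* otherwise.

Let $E$ be any event, and let $h$ be any function from complete states to $\mathbb F_2^D$. For a labelled node $v$ and any label $W$, whether or not it lies in $A$, put
$$e(v,W)=q\{x\in E:x_v\ne W(h(x))\}.$$
Call $v$ *$(\mu,L)$-legible* if at most $L$ labels $W$ satisfy $e(v,W)<e(v,W_v)+\mu$. The behaviour of a legible node thus reveals its label, up to $L$ possibilities. Finally, put
$$\lambda=\frac1{80(B+1)},\qquad t=\big\lfloor2^{\lambda D/(10K)}\big\rfloor .$$

**FEW NODES ARE LEGIBLE**

*Fix $0<\mu<1$ and an integer $L\ge1$. There is a constant $\gamma_0\in(0,1)$ such that, with probability $1-o(1)$, the set $A$ has the following property for every integer $K$ with $2\le2^K\le\gamma_0D$.*

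*Take any network whose labels lie in $A$, with no label used more than four times. Suppose that it has at least $t$ ordinary nodes and at most $\gamma_0t$ exceptional ones. Let $T$ consist of its first $t$ ordinary nodes, in an order in which parents precede children. Then, for every $E$ and $h$, fewer than half the nodes of $T$ are $(\mu,L)$-legible.*

**Proof.** Fix $K$. Call $A$ *bad* if it satisfies (A3) but the conclusion fails. For each bad $A$, fix a network, order, event and function that witness the failure.

Let $P\subseteq A$ be the set of points occurring in the labels of the legible nodes of $T$. These nodes bear at least $t/8$ distinct labels, each a point of $P$ or a line within $P$. As $|P|\le3t\le2^{D/50}$, property (A3) gives
$$|P|\ge\frac t{8(B+1)}=10\lambda t.$$
A fixed set of at least this size lies in $A$ with probability at most $2^{-\lambda Dt}$. I shall show that $P$ probably belongs to a small family chosen independently of $A$.

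*Running the network.* Put $R=\lceil6D/\mu^2\rceil$. Let $U=(U_{ij})$, for $i\le R$ and $j\le t$, be independent uniform numbers in $[0,1]$, independent of $A$. Generate $R$ independent states of the network. In run $i$, the $j$th node of $T$ takes value $1$ just when $U_{ij}$ is less than the applicable entry of its table. The other nodes use separate random numbers.

There are at most $4^D$ labels, and so at most $8^D$ pairs $(v,W)$ with $v\in T$. By Hoeffding's inequality, with probability at least
$$1-2\cdot8^D\exp(-R\mu^2/2)\ge1/2,$$
every $e(v,W)$ differs from the corresponding frequency in the runs by less than $\mu/2$. For each $v$, rank all labels by increasing frequency, breaking ties by a fixed rule. On this event, the label of each legible node is among the first $L$ in its ranking.

*Recording the runs.* On that event, $P$ can be recovered from the following record without knowing $A$:

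(a) for each run $x$, the vector $h(x)$ and whether $x\in E$;

(b) the values of the exceptional nodes in each run, padded to $\lfloor\gamma_0t\rfloor$ columns;

(c) for each node of $T$ in turn, its parents and its $R$ values;

(d) for each node of $T$, whether it is legible and, if so, the rank of its label.

In (c), every parent is an exceptional node or an earlier node of $T$, and it is identified by its position in the record.

*Counting the records.* Fix $U$. Since $K\le\log D$, the number $t$ grows faster than any power of $D$. Parts (a) and (d) therefore take
$$R(D+1)+t\log(L+1)=o(Dt)$$
bits. Part (b) takes at most $\gamma_0tR$ bits.

In (c), a node has at most $(2t)^K$ possible parent sets, which accounts for at most $K+\lambda D/10$ bits. The values of its parents are already recorded. They split the runs into $2^K$ groups, some possibly empty, of sizes $R_1,\dots,R_{2^K}$. Within a group the node applies a single threshold to known numbers $U_{ij}$. So the number of possibilities for its column of values is at most
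$$\prod_y(R_y+1)\le\big(1+R/2^K\big)^{2^K}.$$
The function $w\mapsto w\log(1+R/w)$ is increasing, so this accounts for at most $\gamma_0D\log(1+R/(\gamma_0D))$ bits.

The ratio $R/D$ is bounded in terms of $\mu$. We may therefore choose $\gamma_0$ so small that this last quantity and $\gamma_0R$ are both at most $\lambda D/10$. The number of records is then at most
$$2^{(0.3\lambda+o(1))Dt}\le2^{\lambda Dt/2}.$$

Let $\mathcal F(U)$ be the family of sets of at least $10\lambda t$ points recovered from these records. It does not depend on $A$. Hence $A$ contains a member of $\mathcal F(U)$ with probability at most $2^{-\lambda Dt/2}$. But if $A$ is bad, it contains such a member with conditional probability at least $1/2$. So $A$ is bad with probability at most $2^{1-\lambda Dt/2}$. Summing over $K\le\log D$, and adding the probability that (A3) fails, completes the proof. ∎

## 5 ACCURATE NETWORKS HAVE LEGIBLE NODES

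We can now prove Necessity of Parents. For each standard I shall give constants $\mu$ and $L$ such that, in any network meeting the standard, at least half of any nonempty set $T$ of labelled nodes are $(\mu,L)$-legible for a suitable event $E$. Throughout, $A$ satisfies (A1)–(A3) and $h$ is the function supplied by Rigidity.

This suffices. Choose $A$ to have the property of §4 as well. Since $N\ge2t$, a network with at most $\gamma_0t$ exceptional nodes has at least $t$ ordinary ones, and so cannot meet the standard. Finally, $D=\Theta(\log N)$, and $\gamma_0t\ge2^{\lambda D/(20K)}$ for large $D$. The theorem follows with a small enough $\gamma$.

### 5.1 Diagnosis from Three Symptoms

Let $E$ be the certain event. Under $p^*$, two variables on a line are independent and fair, and they determine the third. Standard 1 therefore implies that each line is violated with $q$-probability at most $0.05$. By Rigidity, the average over $a\in A$ of $q(C_a\ne a\cdot h)$ is at most $0.05+o(1)$.

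Let node $v$ have label $a$, let $z$ be any point, and take a random $z$-triple $(a_1,a_2,a_3)$. With probability $1-o(1)$, no $a_i$ belongs to $\{z,a,z+a\}$. The seven nonempty sums of the $a_i$ are the $a_i$ themselves, the $z+a_i$, and $z$. So in this case the $a_i$ are linearly independent, and their span contains $a$ only if $z=a$.

Apply standard 1 to the eight states of $C_{a_1},C_{a_2},C_{a_3}$. The $q$-probability that $C_v$ differs from their sum modulo two is at most $0.05$ if $z=a$, and at least $0.45$ otherwise. On average over the triple, that sum differs from $z\cdot h$ with probability at most $0.15+o(1)$. Hence
$$e(v,a)\le0.2+o(1),\qquad e(v,z)\ge0.3-o(1)\quad(z\ne a).$$
Every labelled node is therefore $(0.05,1)$-legible.

### 5.2 Accurate Pairs

Again let $E$ be the certain event. Put $\varepsilon=10^{-4}$ and $\eta=12\varepsilon$.

The line variables let pairwise marginals enforce parities. Let $Y$ be any variable labelled by a line, and let $X_1,X_2,X_3$ be any variables labelled by its three points. In integer arithmetic,
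$$(X_1+X_2+X_3-2Y)^2=\sum_i\Big(3X_i-4X_iY+\tfrac43Y\Big)-\sum_{i<j}(X_i-X_j)^2.$$
The left side vanishes under $p^*$. The right side has three terms with values in $[0,3]$ and three with values in $[0,1]$, each depending on two variables. So its $q$-expectation is at most $12\varepsilon$. Since the left side is a nonnegative integer,
$$q(X_1+X_2+X_3\ne2Y)\le\eta.\tag4$$

In particular each line is violated with probability at most $\eta$. Write $f(a)=q(C_a\ne a\cdot h)$. By Rigidity, the average of $f$ over $A$ is at most $\eta+o(1)$.

We need a bound for each node separately. Let $v$ be labelled by a point $a$. Apply (4) to the lines $\{a,a',a+a'\}$ and average over $a'\in A_a$. This gives
$$e(v,a)\le\eta+2\operatorname*{avg}_{a'\in A_a}f(a').$$
Apply the same inequality to each $f(a')$:
$$e(v,a)\le3\eta+4\operatorname*{avg}_{a'\in A_a}\ \operatorname*{avg}_{a''\in A_{a'}}f(a'').$$
Now use (A2), and use (3) with $z=0$, $f_1$ the indicator of $A_a$, and $f_2=f$. The double average equals $\hat f(0)+o(1)+O(\beta/\alpha^2)$, and $\beta/\alpha^2=o(1)$. Thus $e(v,a)\le7\eta+o(1)$.

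When $X_1+X_2+X_3=2Y$, we have $Y=\max(X_1,X_2)$. So (4) extends the bound to lines, and every labelled node satisfies
$$e(v,W_v)\le15\eta+o(1)=0.018+o(1).\tag5$$

It remains to separate the wrong labels. By (A2), each $z\ne0$ is a sum $a+a'$ of distinct points of $A$. Since $q(C_a\ne C_{a'})$ is within $\varepsilon$ of $1/2$,
$$\big|\mathbb E_q(-1)^{z\cdot h}\big|\le2(\varepsilon+14\eta)+o(1)\le0.034 .$$
For a subspace $V$, let $\pi(V)$ be the $q$-probability that $h$ is orthogonal to $V$. This is the average of $\mathbb E_q(-1)^{z\cdot h}$ over $z\in V$, so it is within $0.034$ of $1/|V|$.

Distinct labels $W,W'$ span distinct subspaces $V,V'$, each of dimension one or two. Such subspaces satisfy
$$\frac1{|V|}+\frac1{|V'|}-\frac2{|V+V'|}\ge\frac14 .$$
Consequently
$$q\big(W(h)\ne W'(h)\big)=\pi(V)+\pi(V')-2\pi(V+V')\ge0.25-0.136=0.114.$$
By (5), $e(v,W)\ge0.096-o(1)$ for every $W\ne W_v$. Again every labelled node is $(0.05,1)$-legible.

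### 5.3 Slight Overlap

Under standard 3 the network may be wrong most of the time, so we must restrict attention to a suitable event. Put $\zeta=1-\varepsilon$ and $\eta=\zeta/300$. Choose an integer $J$ so large that
$$\exp(-J/18)+\exp(-\eta J)+\exp(-J/288)\le\zeta/2,$$
and let $k\ge10J$.

A *line test* chooses a random line in $A$ and checks that the state does not violate it. A *node test* chooses a random $v\in T$ and a random $W_v$-triple, and checks that $x_v$ is the sum modulo two of the three corresponding values. States in the support of $p^*$ always pass both. Let $E$ consist of the states that fail each kind of test with probability at most $\eta$.

If $x\in E$, then by Rigidity $x$ disagrees with $h(x)$ on a fraction at most $\eta+o(1)$ of $A$. The node test then shows that $x_v\ne W_v(h(x))$ for a fraction at most $4\eta+o(1)$ of $T$. By Markov's inequality, at least half the nodes of $T$ satisfy
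$$e(v,W_v)\le8\eta+o(1)\le\zeta/32.\tag6$$

Let $Z$ be the set of vectors $z$ with $q(E\text{ and }z\cdot h=1)<\zeta/8$. I claim that $Z$ does not contain $J$ linearly independent vectors, so that $|Z|\le2^J$.

To see this, let $z_1,\dots,z_J$ be linearly independent. Choose independently $J$ line tests, $J$ node tests, and a random $z_i$-triple for each $i$. Let $F$ be the event that all the tests are passed and that at least $J/3$ of these last $J$ triples have values with odd sum. For each choice, $F$ depends on at most $10J$ variables.

Under $p^*$ the $J$ sums are independent fair bits, so Hoeffding's inequality gives $p^*(F)\ge1-\exp(-J/18)$. Standard 3 then gives
$$q(F)\ge\zeta-\exp(-J/18).$$

Now average over the choices. A state outside $E$ passes all the tests with probability at most $\exp(-\eta J)$. For a state in $E$, the $i$th sum differs from $z_i\cdot h$ with probability at most $3\eta+o(1)\le1/24$, independently for each $i$. So more than $J/12$ of them differ with probability at most $\exp(-J/288)$.

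It follows that, with $q$-probability at least $\zeta/2$, the state lies in $E$ and $z_i\cdot h=1$ for at least $J/4$ indices $i$. Some $i$ therefore has $q(E\text{ and }z_i\cdot h=1)\ge\zeta/8$. This proves the claim.

Finally, suppose that $v$ satisfies (6) and that $z+W_v\notin Z$. Then
$$e(v,z)\ge\zeta/8-\zeta/32\ge e(v,W_v)+\zeta/16.$$
So at least half of $T$ is $(\zeta/16,2^J)$-legible. This completes the proof of Necessity of Parents. ∎

### 5.4 Missing Causes

The targets used above arise from ignorance of a comparatively small number of causes. For $2\le K\le\log D$, split the $D$ coins into $K$ nearly equal groups, and introduce a hidden node for each parity of a nonempty set of coins within a group. Each hidden node is a coin or the sum of two earlier hidden nodes. Each point variable is the sum of at most $K$ hidden nodes, and each line variable is a function of two point variables.

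This is an exact network for $p^*$, with at most $K$ parents per node and at most $K2^{\lceil D/K\rceil}=N^{O(1/K)}$ hidden nodes. So the exponent in the lower bound has the right order for hidden nodes too. An agent who lacks these nodes cannot make up for them with a bounded number of parents, however she redraws her arrows and revises her tables.

## 6 CONCLUSION

Failure of the independence assumption never prevents a network of linear size from approximating all marginals of a fixed order to a fixed accuracy. The network can follow any given causal order, and it needs no hidden nodes. A fixed bound on the number of parents, on the other hand, can make even pairwise marginals impossible to approximate. In the worst case $\Theta(\log\log N)$ parents are necessary and sufficient. For diagnosis of this kind, a bound on total size is therefore the better complexity constraint.

These results have limits. They concern boundedly many symptoms whose joint probability is bounded below, whereas Williamson's simulations condition on about half the nodes. The constants are too large for direct use, and I have not determined their best dependence on $k$ and $\varepsilon$. The tables in §2 are also not the objective conditional probabilities, so the positive results support the abstract use of Bayesian networks and give no causal meaning to the added arrows. The lower bound applies whatever interpretation the network is given.
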